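\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\TT}{\mathcal T}
\newcommand{\VV}{\mathcal V}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rad}{R_{\mathrm{ad}}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\begin{document}
\title{A hypercontractive inequality, von Neumann entropy and exact values of the quantum rate-distortion function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain two exact results on lossy compression of a memoryless quantum source $\rho$. The distortion is the average deficit of the entanglement fidelity per letter, and neither entanglement nor classical communication is free. We assume that the largest eigenvalue $p_0$ of $\rho$ is simple. The rank may be finite or infinite.

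The first result is a single-letter formula for the rate-distortion function in three regimes. Amplitude damping of each letter followed by Schumacher compression is optimal among all block codes (i) at all distortions, if $1-p_0$ is below an absolute constant; (ii) at all distortions close enough to the zero-rate value $1-p_0^2$; (iii) at all small enough distortions, if $\rho$ has infinite rank or its least positive eigenvalue $p_{\min}$ is small enough in terms of its rank and top spectral gap. For a qubit with spectrum $(1-p,p)$ and small $p$, the whole curve is $R(D)=h\bigl((\sqrt{1-D}-1+p)^2/p\bigr)$, where $h$ is the binary entropy. The thresholds are not evaluated numerically.

The second result holds under the same condition on $p_{\min}$. It is a Lipschitz bound for the entropy that a channel can remove from $\rho^{\otimes n}$, with the optimal constant $\ln(p_0/p_{\min})$ for every $n$.
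\end{abstract}

\tableofcontents

\section{Introduction}

This article computes the quantum rate-distortion function in several regimes. The main tool is a lower semicontinuity bound for the von Neumann entropy which stays sharp on all tensor powers of a state.

Holevo and Shirokov \cite{HS} deduced from the log-Sobolev inequality for the complete graph \cite{DSC} the sharp bound
\begin{equation}\label{hs}
S(\rho)-S(\sigma)\le K_d\,(1-F(\rho,\sigma))
\end{equation}
for a state $\rho$ proportional to a projector of rank $d$, where $F$ is the fidelity. They also obtained a supporting affine functional for the Entanglement of Formation (EoF) at the purification of such a state, continuing \cite{HS2}. If the positive spectrum of $\rho$ is not uniform, no bound like (\ref{hs}) can hold: the entropy then varies in the first order and the fidelity in the second.

There is an operational version of the same question which makes sense for every spectrum. Let a channel act on $\rho^{\otimes n}$, and let its entanglement fidelity per letter be at least $1-D$ on average. How much entropy can it remove? If the channel is required to factor through a quantum memory, how small can this memory be? The least memory size per letter is the \emph{quantum rate-distortion function} $R(D)$. It extends Schumacher's theorem \cite{Sch} in the way that Shannon's rate-distortion function \cite{Sha} extends lossless source coding.

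The function $R(D)$ was introduced by Barnum \cite{Bar}, who bounded it below by a coherent information. Devetak and Berger \cite{DB} studied a restricted class of codes with free classical side information. Datta, Hsieh and Wilde \cite{DHW} showed that Barnum's bound is not tight, solved the entanglement-assisted problem, and expressed $R(D)$ through the entanglement of purification \cite{THLD}. Their expression is a limit of optimizations over unboundedly many letters. With free classical communication, the EoF replaces the entanglement of purification \cite{WDHW}. As far as we know, the literature contains no evaluation of the unassisted $R(D)$ for the entanglement fidelity, for any mixed source, strictly between zero distortion and zero rate.

We prove that a very simple code is optimal in the regimes listed in Theorem \ref{main} and Corollary \ref{qubit}. It damps each letter towards the most probable eigenvector of $\rho$ and then compresses without loss. The largest eigenvalue is assumed simple throughout. For all sufficiently pure sources, in any dimension, we get the entire function $R(D)$. For every source of infinite rank, for instance an oscillator at any positive temperature, we get both ends of the curve. Proposition \ref{lip} gives the corresponding sharp counterpart of (\ref{hs}) for finite-rank states with a small enough least eigenvalue. Some restrictions are unavoidable, because the formula is false in general (Remark \ref{nec}).

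Several neighbouring regularized quantities have recently been evaluated. Fang \cite{Fang} found the entanglement cost of isotropic states and tensorized the log-Sobolev inequality behind (\ref{hs}). Adesso and Fang \cite{AF} proved strong superadditivity of the EoF when one of the pairs is a qubit--qudit pair. Bounds through the EoF cannot give our formula, since they also hold when classical communication is free (Remark \ref{eof}). The single-letter formulas for the quantum capacity at low noise \cite{LN1,LN2} are similar in spirit to our result; we do not use them.

The proof constructs an affine lower bound for the output entropy which is additive over the letters. It is derived from a hypercontractive inequality of $2\to4$ type. Passing through the exponent $4$ is a familiar way to tensorize log-Sobolev inequalities (see \cite{TPK} for quantum semigroups), and so is bounding a $2\to4$ norm by an operator on two copies \cite{BBH}. Here the inequality has to hold only for states with a prescribed marginal. We take this into account by dominating the two-copy operator by one that acts on the two reference systems alone.

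\section{Preliminaries}

Hilbert spaces are separable, logarithms are natural, $S$ is the von Neumann entropy and $h$ is the binary entropy. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\smallskip
\textbf{Codes.} The source is a mixed state
\[
\rho=\sum_{j\ge0}p_j\kb jj,\qquad p_0\ge p_1\ge\dots,\quad p_j>0,
\]
of a system $A'$. The reference $A$ and the output $B$ are copies of $A'$.\footnote{Nothing is lost by working on the support of $\rho$. A larger output space can be mapped to the support by a channel which acts trivially on it, and this does not lower the fidelity.} Put
\[
\psi=\sum_j\sqrt{p_j}\,|jj\rangle,\qquad P=\kb00,\qquad P^\perp=I-P .
\]
A state $\omega$ of $A^nB^nC$, where $C$ is any system, is called \emph{admissible} if $\omega_{A^n}=\rho^{\otimes n}$. Its average fidelity is
\[
\bar F(\omega)=\frac1n\sum_{i=1}^n\langle\psi|\omega_{A_iB_i}|\psi\rangle .
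\]
A \emph{code} of length $n$ consists of channels $A'^n\to M$ and $M\to B^n$. Applied to $\psi^{\otimes n}$ they produce an admissible state $\omega$. The rate of the code is $\frac1n\ln\dim M$ and its distortion is $1-\bar F(\omega)$. The function $R(D)$ is the infimum of the limiting rates of sequences of codes whose limiting distortion is at most $D$. It is convex by time sharing, and the constant output $|0\rangle$ shows that it vanishes for $D\ge1-p_0^2$. Dilating the second channel to an isometry $M\to B^nC$ gives
\begin{equation}\label{dil}
\ln\dim M\ge S(\omega_{B^nC}).
\end{equation}

\textbf{Amplitude damping.} For a sequence $s=(s_j)$ with $s_0=1$ and $s_j\in[0,1]$, let $\Phi_s$ be the channel with the Kraus operators $\sum_js_j\kb jj$ and $\sqrt{1-s_j^2}\,\kb0j$, $j\ge1$. It maps $\psi$ to
\[
\omega_s=\kb\phi\phi+\sum_{j\ge1}p_j(1-s_j^2)\kb{j0}{j0},\qquad
\phi=\sum_j\sqrt{p_j}\,s_j|jj\rangle .
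\]
Its entanglement fidelity is $f(s)^2$, where $f(s)=\sum_jp_js_j$. The output $\sigma=\Phi_s(\rho)$ is diagonal, with eigenvalues
\[
\sigma_j=p_js_j^2\quad(j\ge1),\qquad \sigma_0=1-q,\qquad q=\sum_{j\ge1}p_js_j^2 .
\]
For $0\le D\le1-p_0^2$ define
\begin{equation}\label{rad}
\Rad(D)=\min\Bigl\{S(\Phi_s(\rho)):\ \sum_jp_js_j=\sqrt{1-D}\Bigr\}.
\end{equation}
The minimum exists by compactness in the product topology and lower semicontinuity. Applying $\Phi_s$ to each letter and then Schumacher compression shows that $R(D)\le\Rad(D)$.

Suppose that $\rho$ has finite rank and $p_0>p_1$. We call $(s,\nu)$ a \emph{stationary pair} if $\nu>0$, all $s_j>0$, and
\begin{equation}\label{stat}
s_j=\min\{1,\nu/E_j\}\quad(j\ge1),\qquad\text{where}\quad E_j=\ln(\sigma_0/\sigma_j).
\end{equation}
Note that $E_j\ge\ln(p_0/p_j)>0$ for $j\ge1$. If $D<1-p_0^2$, every minimizer in (\ref{rad}) belongs to a stationary pair. Indeed, the entropy is a $C^1$ function of $s$ with partial derivatives $2p_js_jE_j$, equal to zero at $s_j=0$. The constraints are linear, so there is a multiplier $\nu$ with $s_jE_j\le\nu$ whenever $s_j>0$ and $s_jE_j\ge\nu$ whenever $s_j<1$. Some $s_j$ with $j\ge1$ is positive. Hence $\nu>0$, no $s_j$ vanishes, and (\ref{stat}) follows.

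\smallskip
\textbf{Two-copy operators.} Let $\HH_{AB}$ be finite-dimensional. A nonnegative Hermitian form on the operators on $\HH_{AB}$ can be written as
\begin{equation}\label{two}
\QQ(X)=\sum_a|\Tr C_aX|^2=\Tr K(X\otimes X^*),\qquad K=\sum_aC_a\otimes C_a^* .
\end{equation}
The form determines $K$, which we call its \emph{two-copy operator}. It is Hermitian if $\QQ(X^*)=\QQ(X)$ for all $X$. Let $W_A$ and $W_B$ exchange the two copies of $A$ and of $B$. The forms $\|X\|_2^2$, $\|X_A\|_2^2$, $\|X_B\|_2^2$ and $|\Tr X|^2$ have the two-copy operators $W_A\otimes W_B$, $W_A$, $W_B$ and $I$. Here $X_A,X_B$ are partial traces, and identity factors are omitted. Put
\[
X^\circ=X-\rho\otimes X_B,\qquad L_0=W_A-\rho\otimes I-I\otimes\rho+\Tr\rho^2 .
\]
Then $\|X^\circ\|_2^2$ and $\|X_A-\rho\Tr X\|_2^2$ have the two-copy operators $L_0\otimes W_B$ and $L_0$, and
\begin{equation}\label{L0}
-3I\le L_0\le2I,\qquad \Tr L_0(\rho\otimes\rho)=0 .
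\end{equation}

We will also use two elementary estimates. Let $\TT$ be the span of all the vectors $|jj\rangle$ and $|0j\rangle$. Then
\begin{align}
\|\Tr_AX\|_2&\le\sqrt2\,\|X\|_2&&\text{if }\ran X\subseteq\TT,\label{e1}\\
\bigl\|\Tr_A\kb w\xi\bigr\|_2&\le\max_j|w_j|\;\|\xi\|&&\text{if }w=\textstyle\sum_jw_j|jj\rangle.\label{e2}
\end{align}
Both follow from $(\Tr_AX)_{jk}=\sum_r\langle rj|X|rk\rangle$. Only $r\in\{0,j\}$ contributes in the first case, and only $r=j$ in the second.

\section{Main results}

\subsection{Single-letter formula for the rate-distortion function}

\begin{theorem}\label{main}
For every $\Delta\in(0,1)$ there is $c_\Delta>0$ with the following property. Let $\rho$ be a mixed state of finite or infinite rank with $p_0-p_1\ge\Delta$. Then
\begin{equation}\label{eq}
R(D)=\Rad(D)
\end{equation}
in each of the following cases:

\smallskip
{\rm A)} $D\ge0$ and $\,p_0\le\sqrt{1-D}\le p_0+c_\Delta$;

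\smallskip
{\rm B)} $\rho$ has infinite rank, or finite rank $d$ with $d\,p_{d-1}\le c_\Delta$, and $0\le D<D_\rho$, where $D_\rho>0$ depends on $\rho$.

\smallskip\noindent
In these cases every code of any length with distortion at most $D$ has rate at least $\Rad(D)$.
\end{theorem}

Case A with $\Delta=1/2$ and $c=\min\{1/4,c_{1/2}\}$ gives the following.

\begin{corollary}\label{qubit}
There is an absolute constant $c>0$ such that (\ref{eq}) holds for all $D\in[0,1-p_0^2]$ whenever $p_0\ge1-c$. In particular, a qubit source with spectrum $(1-p,p)$, $0<p\le c$, has
\begin{equation}\label{qf}
R(D)=h\!\left(\frac{(\sqrt{1-D}-1+p)^2}{p}\right),\qquad 0\le D\le p(2-p).
\end{equation}
\end{corollary}

For any $p\in(0,1/2)$, case A gives (\ref{qf}) on an interval ending at $p(2-p)$.

\begin{remark}\label{nec}
The gap condition cannot be dropped in case A. For the maximally mixed qubit and $1-D=(1+t)^2/4$ we have $\Rad(D)=h(t^2/2)$, which is of order $t^2\ln(1/t)$ as $t\to0$. Instead, measure each letter and use a classical code \cite{Sha} reproducing it with probability $(1+t)^2/2$. This gives the same distortion at the rate $\ln2-h((1+t)^2/2)=O(t^2)$.

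The condition on $p_{d-1}$ cannot be dropped in case B. For a qubit, the derivative of $\Rad$ with respect to $1-D$ equals $s_1E_1/f(s)$. The derivative of this expression in $s_1$ at $s_1=1$ is $(1-p)\ln\frac{1-p}p-\frac2{1-p}$, which is negative for $0.1\le p<1/2$. For such $p$ the function $\Rad$ is not convex on any interval $[0,D_0]$, so it cannot coincide there with $R$.
\end{remark}

\begin{remark}\label{eof}
For a qubit and $0<s_1<1$, the state $\omega_s$ has concurrence $2\sqrt{p_0\sigma_1}<2\sqrt{\sigma_0\sigma_1}$. By Wootters' formula \cite{Woo} its EoF is less than $S(\sigma)$. The EoF is an achievable rate when classical communication is free \cite{WDHW}. So this resource strictly lowers the rate at every interior point where (\ref{qf}) holds.
\end{remark}

\subsection{Lipschitz semicontinuity bound for the entropy of tensor powers}

\begin{proposition}\label{lip}
Let $\rho$ have finite rank $d\ge2$, with $p_0-p_1\ge\Delta$ and $d\,p_{d-1}\le c_\Delta$. Let $\Phi:A'^n\to B^n$ be any channel, let $\omega$ be the state it produces from $\psi^{\otimes n}$, and put $F_i=\langle\psi|\omega_{A_iB_i}|\psi\rangle$. Then
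\begin{equation}\label{lipb}
S(\rho^{\otimes n})-S(\Phi(\rho^{\otimes n}))\le\ln\frac{p_0}{p_{d-1}}\;\sum_{i=1}^n(1-F_i).
\end{equation}
The constant is optimal for every $n$.
\end{proposition}

Both results are consequences of the next proposition. It provides a supporting affine functional for the output entropy at $\omega_s^{\otimes n}$, on the set of admissible states.

\begin{proposition}\label{supp}
For every $\Delta\in(0,1)$ there are $q_\Delta>0$ and $\kappa\in(0,\Delta/2)$ with the following property. Let $\rho$ have finite rank and $p_0-p_1\ge\Delta$. Let $(s,\nu)$ be a stationary pair satisfying at least one of the conditions
\[
{\rm a)}\ \ q\le q_\Delta,\qquad\qquad
{\rm b)}\ \sum_{j:\;p_j\le\kappa^{-4}e^{-\nu}}p_j\le\kappa^2 .
\]
Then, for every $n$ and every admissible state $\omega$ of $A^nB^nC$,
\begin{equation}\label{aff}
\frac1n\,S(\omega_{B^nC})\ge S(\Phi_s(\rho))+\frac\nu{f(s)}\bigl(\bar F(\omega)-f(s)^2\bigr).
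\end{equation}
\end{proposition}

Proposition \ref{supp} is proved in Sections \ref{s3}--\ref{s5}.

\medskip
\emph{Proof of Theorem \ref{main}.} Put $c_\Delta=\min\{q_\Delta,\kappa^6\Delta/4\}$ and $x=\sqrt{1-D}$. Only the lower bound needs proof, and we may assume $x>p_0$.

Let $\rho$ have finite rank, and let $(s,\nu)$ be a stationary pair attaining (\ref{rad}). By (\ref{dil}) and (\ref{aff}) it suffices to verify a) or b). In case A we have $q\le\sum_{j\ge1}p_js_j=x-p_0\le q_\Delta$.

In case B, for finite or infinite rank, there is an index $k\ge1$ such that
\begin{equation}\label{tail}
\sum_{j:\;p_j\le2\kappa^{-4}p_k/p_0}p_j\le\kappa^2/2 .
\end{equation}
For infinite rank any large $k$ will do. For rank $d$ take $k=d-1$; the sum is at most $2\kappa^{-4}dp_{d-1}/\Delta$. Choose $x_0\in(p_0,1)$ with $(1-x_0)p_k^{-1}\ln(p_0/p_k)\le\ln2$, and put $D_\rho=1-x_0^2$. In finite rank, $p_k(1-s_k)\le1-x$, so for $x>x_0$
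\begin{equation}\label{nu}
\nu\ge s_kE_k\ge s_k\ln(p_0/p_k)\ge\ln\frac{p_0}{2p_k}.
\end{equation}
Together with (\ref{tail}) this gives b).

Now let $\rho$ have infinite rank. Let $P_d$ project onto $|0\rangle,\dots,|d-1\rangle$, put $z_d=\Tr P_d\rho$ and $\rho_d=P_d\rho/z_d$, and let $\psi_d$ be the corresponding purification. Fix $x'\in(p_0,x)$, with $x'>x_0$ in case B. For large $d$, let $r_d(x')$ be the minimum (\ref{rad}) for $\rho_d$ at the distortion $1-x'^2$. Proposition \ref{supp} applies to a minimizer. Indeed, the gap of $\rho_d$ is at least $\Delta$, and condition a) follows as before in case A. In case B, (\ref{nu}) still holds, and the sum in b) is at most $\kappa^2/(2z_d)\le\kappa^2$. Denote the slope in (\ref{aff}) for this minimizer by $\mu_d>0$.

Given an admissible $\omega$, measure $\{P_d,I-P_d\}$ on every $A_i$. Let $\mathcal I$ be the set of letters with the first outcome. Conditionally on $\mathcal I$, the systems $A_i$, $i\in\mathcal I$, are in a tensor power of $\rho_d$. For these $i$, embed $\HH_{B_i}$ isometrically into $\ran P_d\otimes\HH_{C_i}$ so that $\xi\mapsto\xi\otimes|0\rangle$ on $\ran P_d$. Adjoin the $C_i$ and the remaining $B_i$ to $C$. Concavity of the entropy and (\ref{aff}), averaged over $\mathcal I$, give
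\[
\frac1nS(\omega_{B^nC})\ge z_dr_d(x')+\mu_d\Bigl(\frac1n\sum_i\langle\psi_d|\omega_{A_iB_i}|\psi_d\rangle-z_dx'^2\Bigr).
\]
Since $\psi_d\to\psi$, for large $d$ the last bracket is nonnegative for all $n$ and all $\omega$ with $\bar F(\omega)\ge(x^2+x'^2)/2$. Thus $z_dr_d(x')$ bounds from below both $R(D)$ and the rate of any code with distortion at most $D$.

Let $x'\uparrow x$ and $d\to\infty$ along a suitable sequence. A subsequence of the minimizers converges coordinatewise to some $s$. By dominated convergence $f(s)=x$ and the output states tend to $\Phi_s(\rho)$. By lower semicontinuity of the entropy, the lower limit of $z_dr_d(x')$ along this subsequence is at least $\Rad(D)$. $\Box$

\medskip
\emph{Proof of Proposition \ref{lip}.} The pair $s\equiv1$, $\nu=\ln(p_0/p_{d-1})$ is stationary, and it satisfies b) by (\ref{tail}). For it (\ref{aff}) is (\ref{lipb}). To see optimality, take $\Phi=\Phi_s^{\otimes n}$ with $s_{d-1}=1-t$ and all other $s_j=1$. Both sides of (\ref{lipb}) are then $2np_{d-1}\nu t+o(t)$. $\Box$

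\subsection{Reduction to an inequality on two copies}\label{s3}

From now on $\rho$ has finite rank, $p_0-p_1\ge\Delta$, $(s,\nu)$ is stationary, $\sigma=\Phi_s(\rho)$ and $f=f(s)$. Put $E_0=0$ and $\lambda_j=\nu/s_j-E_j$. By (\ref{stat}),
\[
\lambda_0=\nu,\qquad\lambda_j\ge0,\qquad\lambda_j=0\ \text{ if }s_j<1 .
\]
The diagonal operator $\lambda$ acts on $A$, while $E$ and $\sigma$ act on $B$. Define
\[
G=\lambda\otimes I+I\otimes E,\qquad H=G-\frac\nu f\kb\psi\psi .
\]
Since $G\phi=\nu\psi$ and $\langle\phi|\psi\rangle=f$, we have
\begin{equation}\label{short}
\langle\xi|H|\xi\rangle=\min_{z\in\mathbb C}\langle\xi-z\phi|G|\xi-z\phi\rangle,\qquad H\phi=0,\qquad H\omega_s=0 .
\end{equation}
For a positive definite operator $\Theta$ on $\HH_{AB}$ put
\[
\Gamma(X)=\sigma^{-1/4}\,\Tr_A(\Theta X\Theta)\,\sigma^{-1/4}.
\]
Note that $\|\sigma^{1/2}\|_2=1$ and
\begin{equation}\label{mean}
\Tr\sigma^{1/2}\Gamma(X)=\Tr\Theta^2X .
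\end{equation}

\begin{lemma}\label{crit}
Suppose that there are $\Theta>0$, a form $\QQ$ with a Hermitian two-copy operator $K$, and an operator $L$ on the two copies of $A$, such that

{\rm (i)} $-4\ln\Theta\le H$;

{\rm (ii)} $\|\Gamma(X)\|_2^2\le\QQ(X)$ for all operators $X$;

{\rm (iii)} $-L\le K\le L$ and $\Tr L(\rho\otimes\rho)=1$.

\noindent Then (\ref{aff}) holds for all $n$ and all admissible $\omega$.
\end{lemma}

\emph{Proof.} We first prove the hypercontractive inequality
\begin{equation}\label{hyp}
\bigl\|(\Gamma^{\otimes N}\otimes\mathrm{Id}_C)(\varrho)\bigr\|_2\le1
\qquad\text{if }\ \varrho\ge0,\ \ \varrho_{A^N}\le\rho^{\otimes N}.
\end{equation}
By (ii) and (\ref{two}), $\Gamma$ is the map $X\mapsto(\Tr C_aX)_a$ followed by a contraction of Hilbert spaces. Tensor products of contractions are contractions. So the square of the left side of (\ref{hyp}) is at most
\[
\sum_{a_1,\dots,a_N}\bigl\|\Tr_{A^NB^N}(C_{a_1}\otimes\dots\otimes C_{a_N})\varrho\bigr\|_2^2
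=\Tr(K^{\otimes N}\otimes W_C)(\varrho\otimes\varrho).
\]
By (iii), $L\ge0$ and $K=L^{1/2}K'L^{1/2}$ with $\|K'\|\le1$. Since $\|K'^{\otimes N}\otimes W_C\|\le1$, the last trace is at most $\Tr L^{\otimes N}(\varrho_{A^N}\otimes\varrho_{A^N})\le1$. This proves (\ref{hyp}).

Let $\omega$ be admissible, with a purification $\Psi$. We may assume that $S_0=S(\omega_{B^nC})$ is finite. Put
\[
u_0=-\sum_i\Tr\omega_{B_i}\ln\sigma,\qquad u_1=\sum_i\Tr H\omega_{A_iB_i}.
\]
Fix $\delta>0$, take $m$ copies of $\Psi$, and put $N=nm$. We use the standard test from the quantum Stein lemma \cite{BS}. Let $\Pi'$ be the typical projector of $\omega_{B^nC}^{\otimes m}$, of rank at most $e^{m(S_0+\delta)}$. Let $\Pi''$ be the spectral projector of $\sigma^{\otimes N}$ for the eigenvalues not exceeding $e^{-m(u_0-\delta)}$. Let $\Pi$ project onto $\ran\Pi''\Pi'$. Then
\[
\Tr\Pi\sigma^{\otimes N}\le e^{m(S_0-u_0+2\delta)} .
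\]
By the law of large numbers $\|\Pi''\Pi'\Psi^{\otimes m}-\Psi^{\otimes m}\|\to0$. Hence the vector $\xi=\Pi\Psi^{\otimes m}$ satisfies $\|\xi-\Psi^{\otimes m}\|\to0$.

The projector $\Pi$ does not act on $A^N$, so the marginal of $\kb\xi\xi$ on $A^N$ is at most $\rho^{\otimes N}$. The Cauchy--Schwarz inequality and (\ref{hyp}) give
\[
\langle\xi|\Theta^{\otimes N}|\xi\rangle^2\le\|\Pi\Theta^{\otimes N}\xi\|^2
\le\bigl\|(\sigma^{\otimes N})^{1/4}\Pi(\sigma^{\otimes N})^{1/4}\bigr\|_2
\le(\Tr\Pi\sigma^{\otimes N})^{1/2}.
\]
Jensen's inequality, (i) and the boundedness of $H$ give
\[
\langle\xi|\Theta^{\otimes N}|\xi\rangle\ge e^{-mu_1/4-o(m)} .
\]
Letting $m\to\infty$ and then $\delta\to0$, we obtain
\[
S_0\ge u_0-u_1=\sum_i\Tr\Lambda\omega_{A_iB_i},\qquad
\Lambda=-\ln\sigma-H=\frac\nu f\kb\psi\psi-\lambda\otimes I-\ln\sigma_0 .
\]
By (\ref{short}), $\Tr\Lambda\omega_s=S(\sigma)$. The states $\omega_{A_iB_i}$ and $\omega_s$ have the same marginal on $A$, so this inequality is (\ref{aff}). $\Box$

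\medskip
The operator $\Theta$ will come from the following construction, an instance of shorting an operator to a subspace \cite{AT}.

\begin{lemma}\label{theta}
Let $G'\ge0$ satisfy $G'\phi\ne0$ and
\begin{equation}\label{Gp}
\min_z\langle\xi-z\phi|G'|\xi-z\phi\rangle\le\langle\xi|H|\xi\rangle\qquad\text{for all }\xi.
\end{equation}
(By (\ref{short}), this holds if $G'\le G$.) Put
\[
\theta=e^{-G'/4},\quad v=(I-\theta)\phi,\quad Z=\langle\phi|v\rangle,\quad\Theta=\theta+Z^{-1}\kb vv .
\]
Then $\Theta>0$, $\Theta$ fixes $\phi$ and every vector in $\ker G'$, and $-4\ln\Theta\le H$.
\end{lemma}

\emph{Proof.} We have $Z>0$, $\Theta\phi=\theta\phi+v=\phi$ and $v\perp\ker G'$. Since $\Theta\ge\theta$, operator monotonicity of the logarithm gives $-4\ln\Theta\le G'$. The left side annihilates $\phi$, so its quadratic form is unchanged when $\xi$ is replaced by $\xi-z\phi$. Now apply (\ref{Gp}). $\Box$

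\medskip
It remains to verify the hypotheses of Lemma \ref{crit} under a) and under b). Below, \emph{all implied constants depend only on $\Delta$}. For an operator, $O(t)$ refers to the operator norm and $O_2(t)$ to the Hilbert--Schmidt norm. We often use $\sigma_0\ge p_0\ge\Delta$ and $p_1\le(1-\Delta)p_0$.

\subsection{The case of low rates}\label{s4}

\begin{lemma}\label{low}
If $q_\Delta$ is small enough and $q\le q_\Delta$, then the hypotheses of Lemma \ref{crit} can be satisfied.
\end{lemma}

\emph{Proof.} We first choose a small $\eps_0>0$ and then $q_\Delta\le\eps_0^4$. The implied constants will not depend on $\eps_0$. Put
\[
\eps=\min\{\nu/4,\eps_0\},\qquad\beta=\eps+q^{1/4}.
\]
For $j\ge1$ we have $E_j\ge\ln\frac{1-q}q$, which we may assume to be at least $4$. By (\ref{stat}), $\sqrt q\le\max_{j\ge1}s_j\le\nu/\ln\frac{1-q}q$. Hence
\begin{equation}\label{small}
\frac{\beta^2}\eps\le2\eps_0+2\max\Bigl\{\frac{\sqrt q}{\eps_0},\ \frac4{\ln((1-q)/q)}\Bigr\}.
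\end{equation}
So $\beta^2/\eps$, and with it $\beta$, can be made as small as we wish. We will show that terms of order $\eps$ have the right sign and that the errors cost only $O(\beta^2)$.

\smallskip
\emph{Step 1: the operator $\Theta$.} Call an index $j\ge1$ \emph{heavy} if $p_j\ge\Delta^3/4$, and \emph{light} otherwise. Let $\psi'$ be the part of $\psi$ with $j\ge1$, and $\psi_h$ its part with heavy $j$. Put
\[
Y_+=\frac1{p_0}\Bigl[(1+\Delta)\kb{\psi_h}{\psi_h}+(1+\Delta^{-1})\sum_{j\ \rm light}\kb{jj}{jj}\Bigr],\qquad
Y=Y_+-P\otimes P^\perp .
\]
Then $Y=O(1)$, and $Y_+\ge p_0^{-1}\kb{\psi'}{\psi'}$ by the Cauchy--Schwarz inequality. The operator $y=\Tr_AY(\rho\otimes I)$ is diagonal, and
\begin{equation}\label{y}
y_0=0,\qquad-1\le y_j\le-g\quad(j\ge1),\qquad g=\Delta^2/2 .
\end{equation}
Indeed, $y_j=-p_0+(1+\Delta)p_j^2/p_0\le-\Delta p_0$ for heavy $j$, and $y_j=-p_0+(1+\Delta^{-1})p_j/p_0\le-p_0/2$ for light $j$.

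Take
\[
G'=4\eps_0P\otimes P+I\otimes E-4\eps Y .
\]
Since $Y$ is supported on $\ran(I\otimes P^\perp)$, we have $G'\ge0$ for small $\eps_0$. If $\nu\ge4\eps_0$, then $G'\le G$. If $\nu<4\eps_0$, then $4\eps=\nu$. Given $\xi$, choose $z$ so that $\xi'=\xi-z\phi$ is orthogonal to $|00\rangle$. Since $f\ge p_0$,
\[
\langle\xi|H|\xi\rangle=\langle\xi'|G|\xi'\rangle-\frac\nu f|\langle\psi'|\xi'\rangle|^2\ge\langle\xi'|G'|\xi'\rangle .
\]
Thus (\ref{Gp}) holds in both cases. Lemma \ref{theta} gives $\Theta$ satisfying (i) and fixing $\phi$ and all $|j0\rangle$, $j\ge1$.

\smallskip
\emph{Step 2: expansion of $\Gamma$.} Let $j,k$ be heavy, with $E_j\ge E_k$. By (\ref{stat}), $s_k/s_j\le E_j/E_k$, and therefore
\[
E_j-E_k\le\ln\frac{p_k}{p_j}+2\ln\frac{E_j}{E_k}\le\ln\frac4{\Delta^3}+\frac{E_j-E_k}2 .
\]
So $E$ is a scalar plus $O(1)$ on the span of the heavy vectors $|jj\rangle$. This span reduces $E$ and $Y$, and the two operators commute on its complement. It follows that
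\begin{equation}\label{xi0}
\Xi_0:=e^{E/4}e^{-E/4+\eps Y}=I+\eps\widetilde Y+O(\eps^2),\quad
\widetilde Y=\int_0^1e^{tE/4}Ye^{-tE/4}dt=O(1).
\end{equation}
The ranges of $\Xi_0-I$ and $\widetilde Y$ lie in $\TT$, and $\Tr_A\widetilde Y(\rho\otimes I)=y$. Also $\sigma^{-1/4}\theta=\sigma_0^{-1/4}e^{-\eps_0P\otimes P}\Xi_0$ is $O(1)$ and preserves $\TT$.

Write $\phi=\sqrt{p_0}|00\rangle+\phi'$, so that $\|\phi'\|^2=q$. Let $U$ be the rotation in the plane of $|00\rangle$ and $\phi'$ which takes $|00\rangle$ to $\phi/\|\phi\|$. Then $U-I=O(\sqrt q)$ has rank two and range in $\TT$. Put
\[
\Xi=\sigma^{-1/4}\Theta U,\qquad w=\sigma^{-1/4}\phi'=\sum_{j\ge1}\sigma_j^{1/4}|jj\rangle .
\]
The norm of $w$ need not be small, so we keep this vector separate. We claim that
\begin{equation}\label{xi}
\begin{gathered}
\Xi=\sigma_0^{-1/4}(I+\Upsilon)+\kb w\chi,\qquad\ran\Upsilon\subseteq\TT,\\
\Upsilon=\eps\widetilde Y+O(\beta^2),\qquad\chi=\|\phi\|^{-1}|00\rangle+O(\beta).
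\end{gathered}
\end{equation}
On $\HH_A\otimes|0\rangle$ this follows from $\Xi|00\rangle=\sigma^{-1/4}\phi/\|\phi\|$ and $\Xi|j0\rangle=\sigma_0^{-1/4}|j0\rangle$, $j\ge1$. For a unit vector $\xi\in\ran(I\otimes P^\perp)$ we have
\[
\Xi\xi=\sigma_0^{-1/4}\Xi_0\xi+\sigma^{-1/4}\theta(U-I)\xi+Z^{-1}\langle v|U\xi\rangle\,\sigma^{-1/4}v .
\]
Here $v=(1-e^{-\eps_0})\sqrt{p_0}|00\rangle+(I-\theta)\phi'$ and $Z\ge(1-e^{-\eps_0})p_0$. Since $q\le\eps_0^4$, we get
\[
\langle v|U\xi\rangle=O(\sqrt q),\qquad\sqrt q/Z=O(q^{1/4}),\qquad
v/Z=O(1),\qquad(\sigma^{-1/4}v-w)/Z=O(1).
\]
Together with (\ref{xi0}) this proves (\ref{xi}).

The same estimates give $\Theta U\xi=\theta\xi+O(\sqrt q)=O(q^{1/4})$. Since $\Theta$ is Hermitian and fixes $U(\HH_A\otimes|0\rangle)$ pointwise,
\begin{equation}\label{N}
U^*\Theta^2U=I\otimes P+N,\qquad N=(I\otimes P^\perp)N(I\otimes P^\perp)=O(\sqrt q).
\end{equation}

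For an operator $X$ put $a=\|X_B\|_2$ and $b=\|X^\circ\|_2$, so that $\|X\|_2\le a+b$. We claim that
\begin{equation}\label{exp}
\Gamma(UXU^*)=\Tr_A\Xi X\Xi^*=X_B+\eps(yX_B+X_By)+O_2(\beta^2a+\beta b).
\end{equation}
Insert (\ref{xi}), and note that $\sigma_0=1+O(q)$. By (\ref{e1}) and $X=\rho\otimes X_B+X^\circ$,
\[
\Tr_A\Upsilon X=\eps yX_B+O_2(\beta^2a+\beta b),\qquad
\Tr_A\Upsilon X\Upsilon^*=O_2(\beta^2(a+b)),
\]
and $\Tr_AX\Upsilon^*$ is treated by taking adjoints. Next,
\[
\langle\chi|X(I+\Upsilon)^*=\|\phi\|^{-1}\langle00|(\rho\otimes X_B)+O(\beta a+b).
\]
The first term on the right has the factor $\langle0|$ on $A$, whereas $(P\otimes I)w=0$. So this term does not contribute to $\Tr_A\kb w\chi X(I+\Upsilon)^*$, which by (\ref{e2}) is $O_2(q^{1/4}(\beta a+b))$. The other mixed term is similar. Finally, $\|\Tr_A\kb ww\|_2=\sqrt q$. This proves (\ref{exp}).

\smallskip
\emph{Step 3: the form $\QQ$.} Define linear maps which preserve Hermiticity:
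\[
\VV_0(X)=X+\Tr_B(UXU^*-X)\otimes P,\qquad\VV(X)=\VV_0(X)+(\Tr NX)\,\rho\otimes P .
\]
With $\eta=g\eps/4$, the operator $J=P+(1-\eta)P^\perp$ on $B$, and $V=\VV(X)$, put
\[
\QQ(UXU^*)=\|JV_BJ\|_2^2+\tfrac16\|JV^\circ J\|_2^2 .
\]
The operator $UXU^*-X$ has zero trace and rank at most four, so its trace norm is $O(\sqrt q)\|X\|_2$. Therefore
\begin{equation}\label{V}
V_B=X_B+(\Tr NX)P,\qquad V^\circ=X^\circ+O_2(\beta^2(a+b)).
\end{equation}

The state $X_0=U^*\omega_sU$ is supported on $\HH_A\otimes|0\rangle$. Hence $\VV(X_0)=\rho\otimes P$ and $\Gamma(\omega_s)=\sigma^{1/2}$. By (\ref{mean}), (\ref{N}) and (\ref{V}), the sesquilinear forms associated with the two sides of (ii) agree on the pair $(\omega_s,UXU^*)$: both equal $\langle0|V_B|0\rangle$. Thus the difference of the two sides is unchanged when a multiple of $X_0$ is added to $X$. So we may assume that $\langle0|V_B|0\rangle=0$.

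Then $V_B=X_B-\langle0|X_B|0\rangle P$. Moreover, $\Gamma(UXU^*)$ is orthogonal to $\sigma^{1/2}=P+O_2(\sqrt q)$, and (\ref{exp}) yields $\langle0|X_B|0\rangle=O(\beta^2a+\beta b)$. Put $a'=\|V_B\|_2$ and $b'=\|V^\circ\|_2$. We have
\[
a\le a'+O(\beta^2a+\beta b),\qquad b\le b'+O(\beta^2(a+b)),
\]
so $\beta^2a+\beta b=O(\beta^2a'+\beta b')$ for small $\beta$. The $(0,0)$ entry of $V_B$ vanishes, so (\ref{y}) and (\ref{exp}) give
\[
\|\Gamma(UXU^*)\|_2\le\bigl(1-g\eps+O(\beta^2)\bigr)a'+O(\beta)\,b' .
\]
By the Cauchy--Schwarz inequality and (\ref{small}),
\[
\|\Gamma(UXU^*)\|_2^2\le\bigl((1-g\eps)^2+O(\beta^2)\bigr)\bigl(a'^2+\tfrac16b'^2\bigr)
\le(1-g\eps)\bigl(a'^2+\tfrac16b'^2\bigr).
\]
Since $1-g\eps\le(1-\eta)^4$, this proves (ii).

\smallskip
\emph{Step 4: the operator inequalities.} Take $L=I+L_0/6$. By (\ref{L0}), $\frac12I\le L\le\frac43I$ and $\Tr L(\rho\otimes\rho)=1$. Put $W_J=(J\otimes J)W_B(J\otimes J)$, and let $\Pi$ be the projector $P\otimes P$ on the two copies of $B$. Then
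\[
I-W_J\ge\eta(I-\Pi),\qquad(I-W_J)\Pi=0,\qquad I+W_J\ge\eta I .
\]
Let $\widetilde K=(U\otimes U)^*K(U\otimes U)$, and define $\widetilde L$ in the same way. The definition of $\QQ$ and the identity $\Tr_B\VV_0(X)=\Tr_BUXU^*$ give
\[
\widetilde K=(\VV^*)^{\otimes2}(L\otimes W_J),\qquad\widetilde L=(\VV_0^*)^{\otimes2}(L\otimes I).
\]
The dual maps are $\VV_0^*=\mathrm{Id}+\mathcal E$ and $\VV^*=\VV_0^*+\mathcal E'$. With $X^{(0)}={}_B\langle0|X|0\rangle_B$, they are given by
\[
\mathcal E(X)=U^*(X^{(0)}\otimes I)U-X^{(0)}\otimes I,\qquad\mathcal E'(X)=N\,\Tr\rho X^{(0)} .
\]
Both maps have completely bounded norm $O(\sqrt q)$. Hence
\begin{equation}\label{pm}
\widetilde L\pm\widetilde K=L\otimes(I\pm W_J)+O(\sqrt q).
\end{equation}
By (\ref{small}), $\sqrt q/\eta$ is as small as we wish, so $\widetilde L+\widetilde K\ge0$.

For the other sign we show that $(\widetilde L-\widetilde K)\Pi=0$. Each term containing $\mathcal E'$ has a tensor factor $N$, so it vanishes on $\ran\Pi$. The remaining terms form $(\mathrm{Id}+\mathcal E)^{\otimes2}(L\otimes(I-W_J))$. The matrix element $\langle0|\cdot|0\rangle$ of $I-W_J$ in one copy of $B$ is $P^\perp$ in the other. So the term with $\mathcal E\otimes\mathcal E$ is zero, and each term with a single $\mathcal E$ has a tensor factor $P^\perp$. This proves the claim.

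Thus the Hermitian operator $\widetilde L-\widetilde K$ is supported on $\ran(I-\Pi)$. There it is at least $\eta/2-O(\sqrt q)\ge0$ by (\ref{pm}). This proves (iii). $\Box$

\subsection{The case of low distortions}\label{s5}

\begin{lemma}\label{high}
If $\kappa\in(0,\Delta/2)$ is small enough and condition {\rm b)} holds, then the hypotheses of Lemma \ref{crit} can be satisfied.
\end{lemma}

\emph{Proof.} Let $T$ denote the set $\{j:p_j\le\kappa^{-4}e^{-\nu}\}$, and also the corresponding projector on $A$. Its weight $m=\Tr T\rho$ is at most $\kappa^2$, so $0\notin T$. If $s_j<1$, then
\[
\nu=s_jE_j\le\ln(1/p_j)+2s_j\ln(1/s_j)\le\ln(1/p_j)+1,
\]
so $j\in T$. Consequently, for $j\notin T$ we have $s_j=1$ and $\lambda_j\ge\nu+\ln p_j\ge4\ln(1/\kappa)$.

\smallskip
\emph{Step 1: the operator $\Theta$.} Put $T_\kappa=T+\kappa(I-T)$ and $\theta=T_\kappa\otimes e^{-E/4}$. Then $G'=-4\ln\theta$ satisfies $0\le G'\le G$, and Lemma \ref{theta} gives $\Theta$ satisfying (i). It fixes pointwise the range of the projector
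\[
\Pi_0=\|\phi\|^{-2}\kb\phi\phi+T\otimes P,
\]
which contains the support of $\omega_s$. Put $\Pi_1=I-\Pi_0$. We have $1-m\le\|\phi\|^2\le1$ and $T_\kappa\phi=O(\kappa)$. Hence $v=\phi+O(\kappa)$ and $Z=1+O(\kappa)$. For small $\kappa$ it follows that
\begin{equation}\label{gap}
\|\Theta\Pi_1\|^2\le\bigl(\max\{\kappa,(1-\Delta)^{1/4}\}+O(\kappa)\bigr)^2\le1-\Delta/3 .
\end{equation}

\emph{Step 2: estimate of $\Gamma$.} We have $\sigma^{-1/4}\Theta=\sigma_0^{-1/4}T_\kappa+Z^{-1}\kb wv$, where now
\[
w=\sigma^{-1/4}v=\sum_jw_j|jj\rangle,\qquad
w_j=\bigl(1-\langle jj|\theta|jj\rangle\bigr)\sqrt{p_j}\,s_j\,\sigma_j^{-1/4}.
\]
Here $0\le w_j\le\sigma_j^{1/4}$ for all $j$, and $w_j=(1+O(\kappa))\sigma_j^{1/4}$ for $j\notin T$. So $\Tr_A\kb ww=\sigma^{1/2}+O_2(\kappa)$, and all coefficients of $T_\kappa w$ are at most $\sqrt\kappa$. Operators on $A$ can be moved cyclically under $\Tr_A$, so (\ref{e2}) gives
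\[
\Gamma(X)=\sigma_0^{-1/2}\Tr_AT_\kappa^2X+Z^{-2}\langle v|X|v\rangle\sigma^{1/2}+O_2(\sqrt\kappa\,\|X\|_2).
\]
Let $\Gamma^\perp(X)$ be the component of $\Gamma(X)$ orthogonal to $\sigma^{1/2}$. Since $T_\kappa^2=(1-\kappa^2)T+\kappa^2I$,
\begin{equation}\label{perp}
\|\Gamma^\perp(X)\|_2\le\Delta^{-1/2}\|\Tr_ATX\|_2+O(\sqrt\kappa)\bigl(\|X\|_2+\|X_B\|_2\bigr).
\end{equation}

\emph{Step 3: the form $\QQ$.} Write $X^{ab}=\Pi_aX\Pi_b$ and put
\begin{align*}
\mathcal W(X)={}&P\,\Tr\bigl[(T-m)X-(T\otimes P^\perp)X^{11}\bigr]+P^\perp(\Tr_ATX^{11})P^\perp\\
&+P(\Tr_ATX^{01})P^\perp+P^\perp(\Tr_ATX^{10})P .
\end{align*}
Define $\QQ_1(X)=\|\mathcal W(X)\|_2^2$ and
\begin{align*}
\QQ_2(X)={}&\|X_A-\rho\Tr X\|_2^2\\
&+\sum_{(a,b)\ne(0,0)}\Bigl(\|X^{ab}\|_2^2+\|X^{ab}_A\|_2^2+\|X^{ab}_B\|_2^2+|\Tr X^{ab}|^2\Bigr).
\end{align*}
Both forms vanish at $\omega_s$ and are invariant under $X\mapsto X^*$. Let $K_1,K_2$ be their two-copy operators. By the formulas of Section 2, $K_2=O(1)$.

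We have $(T\otimes P)\Pi_0=T\otimes P$. The operator $(T\otimes P^\perp)\Pi_1$ differs from $T\otimes P^\perp$ by an operator of rank at most one and norm $O(\kappa)$. This has two consequences. First,
\begin{equation}\label{W}
\mathcal W(X)=\Tr_ATX-mP\Tr X+O_2(\kappa\|X\|_2).
\end{equation}
Second, $\mathcal W$ differs from the map $X\mapsto\Tr_ATX$ by $O(\kappa)$ in the diamond norm, so that
\begin{equation}\label{K1}
K_1=T\otimes T\otimes W_B+O(\kappa).
\end{equation}

Next we show that
\begin{equation}\label{coer}
\|X\|_2+\|X_B\|_2=O\bigl(\QQ_2(X)^{1/2}\bigr)\qquad\text{if }\Tr X=0 .
\end{equation}
Put $r=\QQ_2(X)^{1/2}$. Only the block $X^{00}$ needs attention. We know that $X^{00}_A=O_2(r)$ and $\Tr X^{00}=O(r)$. Write
\[
X^{00}=\alpha\kb\phi\phi+\kb\phi{\xi\otimes0}+\kb{\zeta\otimes0}\phi+X'\otimes P,
\]
with $\xi,\zeta\in\ran T$ and $X'=TX'T$. Then
\[
X^{00}_A=\alpha\sum_jp_js_j^2\kb jj+\sqrt{p_0}\bigl(\kb0\xi+\kb\zeta0\bigr)+X' .
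\]
The row and column with index $0$ show that $\alpha$, $\xi$ and $\zeta$ are $O(r)$. It follows that $X'=O_2(r)$ and $\Tr X'=O(r)$. Hence $X^{00}$ and $X^{00}_B$ are $O_2(r)$, which proves (\ref{coer}).

Now put
\[
\QQ(X)=|\Tr\Theta^2X|^2+\frac2\Delta\QQ_1(X)+\sqrt\kappa\,\QQ_2(X).
\]
For traceless $X$, the estimates (\ref{perp}), (\ref{W}) and (\ref{coer}) give
\[
\|\Gamma^\perp(X)\|_2^2\le\frac2\Delta\QQ_1(X)+O(\kappa)\QQ_2(X).
\]
Neither side changes when a multiple of $\omega_s$ is added to $X$, so this holds for all $X$. With (\ref{mean}) it proves (ii) for small $\kappa$.

\smallskip
\emph{Step 4: the operator inequalities.} We have $K=\Theta^2\otimes\Theta^2+\frac2\Delta K_1+\sqrt\kappa\,K_2$. Take
\[
L=I+\frac2\Delta(T-m)\otimes(T-m)+\sqrt\kappa\,L_0 ,
\]
so that $\Tr L(\rho\otimes\rho)=1$. By (\ref{K1}),
\begin{equation}\label{pm2}
L\pm K=I\pm\Theta^2\otimes\Theta^2+\frac2\Delta\,T\otimes T\otimes(I\pm W_B)+O(\sqrt\kappa).
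\end{equation}
In particular, $L+K\ge0$ for small $\kappa$.

The operator $L-K$ vanishes on $\ran(\Pi_0\otimes\Pi_0)$. Indeed, so does $I-\Theta^2\otimes\Theta^2$. The two-copy operator of a form depending only on $X^{ab}$ has the factor $\Pi_a\otimes\Pi_b$ on the right. So it vanishes there too if $(a,b)\ne(0,0)$. This covers $K_2-L_0$ and the last three of the four mutually orthogonal terms of $\mathcal W$. The first term of $\mathcal W$ contributes
\[
\bigl(T-m-\Pi_1(T\otimes P^\perp)\Pi_1\bigr)^{\otimes2},
\]
which agrees with $(T-m)^{\otimes2}$ on $\ran(\Pi_0\otimes\Pi_0)$.

Thus the Hermitian operator $L-K$ is supported on the orthogonal complement of this range. There it is at least $\Delta/3-O(\sqrt\kappa)\ge0$, by (\ref{gap}) and (\ref{pm2}). This proves (iii). $\Box$

\medskip
Lemmas \ref{crit}, \ref{low} and \ref{high} prove Proposition \ref{supp}.

\bigskip
\textbf{Open question:} What is $R(D)$ at intermediate distortions, and for sources whose largest eigenvalue is degenerate? The present argument covers neither case in general. In particular, it does not cover the maximally mixed source, for which amplitude damping is not optimal by Remark \ref{nec}. For qubits it would be interesting to find all $p$ for which (\ref{qf}) holds on the whole interval. This set contains $(0,c]$ and is disjoint from $[0.1,\,1/2]$.

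\end{document}
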